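# Which Bregman Geometries Need No Guard? Uniform Alternating Projections for Gromov–Wasserstein Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop solvers for the Gromov–Wasserstein (GW) problem enforce the two marginals by alternating Bregman projections. In KL geometry these projections lose their contraction as the coupling becomes sparse, which led Zhang and Uribe to guard the projective diameter of the iterates. We ask which geometries need no guard, and we answer for all smooth kernels of the form $\sum_{ij}\mu_i\nu_j\,\varphi(x_{ij}/\mu_i\nu_j)$. The row and column projections contract at a rate independent of the dimension, the marginals and the starting point if and only if $\varphi''(s)$ is comparable to $1/(1+s)$. The shifted entropy $(1+s)\log(1+s)$ is thus essentially the only choice. It contracts by a factor of at most $15/16$ per projection. For the Euclidean kernel we determine the loss: the regularity constant between the row-stochastic and column-stochastic $n\times n$ matrices is $n^{1/4}+O(1)$. Finally, Bregman alternating projected gradient with the shifted entropy reaches a GW Frank–Wolfe gap of $O(\min\{\sqrt n\,N^{-1/3},\sqrt{\log n}\,N^{-1/6}\})$ in $N$ iterations. This holds from every initialization, with no guard and no support assumption.

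## 1 Introduction

The GW problem aligns two weighted spaces by minimizing a nonconvex quadratic function over their couplings (Mémoli, 2011). Most solvers with guarantees call an inner transport or projection routine at every iteration. Recent examples are the inexact projected gradient method of Liang and Yang (2026) and the averaged mirror descent of Marks et al. (2026).

Bregman alternating projected gradient (BAPG) has no inner loop. It follows each gradient step with one projection, alternately onto the row and the column constraint (Li et al., 2023). Mirror Sinkhorn does the same for convex objectives (Ballu and Berthet, 2023). Zhang and Uribe (2026) make KL-BAPG asymptotically feasible by increasing the penalty, and they backtrack so that the projective diameter grows only logarithmically. They bound a weighted squared residual by $O(1/\log N)$ and obtain one stationary accumulation point under a support assumption. They also show that their guard can restrict the sum of the first $N$ steps to $O(\log N)$.

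The guard compensates for a weakness of Sinkhorn scaling. Its linear rate depends on the projective diameter (Franklin and Lorenz, 1989) or on the spectrum of the limit (Knight, 2008). Dimension-free linear rates require conditions on the input matrix (He, 2026), and convergence can be sublinear on the boundary (Wang, 2026). Other kernels have been used for transport (Dessein et al., 2018), but the general linear rates for alternating projections again have instance-dependent constants (Bauschke and Borwein, 1996; Kostic and Salzo, 2021).

BAPG can be run with any kernel, so it is natural to ask whether the weakness lies in the marginal sets or in the entropy. *Is there a geometry in which the row and column projections always contract at the same rate, and if so, which?* To our knowledge this question has not been considered.

We prove three results.

- **A characterization of uniformly contracting geometries.** Up to bounded factors in the Hessian, the shifted entropy is the only kernel with a uniform rate. For every other kernel, no fixed number of projections guarantees any fixed relative progress.
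- **The sharp Euclidean constant.** Zhang and Uribe bound the linear regularity constant of the marginal sets by $1+2\sqrt{nm}$. For uniform $n\times n$ marginals we show that it lies between $n^{1/4}$ and $n^{1/4}+6$.
- **GW guarantees without a guard.** With the shifted entropy, BAPG has a dimension-free feasibility bound and a polynomial rate for the unweighted Frank–Wolfe gap.

The shifted entropy itself is familiar from online algorithms (Buchbinder et al., 2014), and its projections are the truncated KL projections of Herbster and Warmuth (2001). What is new here is its role for the pair of marginal sets.

## 2 Problem Formulation, Algorithm Design and Main Results

Let $\mu\in\mathbb R^n$ and $\nu\in\mathbb R^m$ be positive probability vectors. Put $\omega=\mu\nu^\top$, $d=\min\{n,m\}$ and
$$\mathcal C_1=\{x\ge0:x\mathbf 1=\mu\},\qquad \mathcal C_2=\{x\ge0:x^\top\mathbf 1=\nu\},\qquad \mathcal C=\mathcal C_1\cap\mathcal C_2 .$$
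The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $a_\pm=\max\{\pm a,0\}$.

Given nonzero symmetric matrices $D_X,D_Y$, let $G(x)=D_XxD_Y$ and $M_G=\|D_X\|_\infty\|D_Y\|_\infty$. The GW problem is to minimize $F(x)=-\langle x,G(x)\rangle$ over $\mathcal C$. A coupling is stationary exactly when its Frank–Wolfe gap
$$\operatorname{gap}(x)=\max_{z\in\mathcal C}\,2\langle G(x),z-x\rangle$$
is zero.

A *kernel* is a function $\varphi\in C^2(0,\infty)$ with $\varphi''>0$, extended to $0$ by its limit, which may be $+\infty$. It defines
$$h(x)=\sum_{ij}\omega_{ij}\,\varphi(x_{ij}/\omega_{ij}),\qquad D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle .$$
Thus $h$ is a Csiszár divergence from the product coupling. It is unchanged when an atom is split into copies, so one $\varphi$ gives a consistent geometry for all sizes and marginals.

The second argument of $D_h$ must be *admissible*. This means $x\ge0$ if $\varphi'(0+)$ is finite, and $x>0$ otherwise. For $\mathcal K\in\{\mathcal C_1,\mathcal C_2,\mathcal C\}$, let $D_h(\mathcal K,x)=\min_{z\in\mathcal K}D_h(z,x)$. The minimizer $\mathcal P_{\mathcal K}(x)$ is unique, and it is admissible because $\mathcal K$ contains the positive matrix $\omega$.

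Starting from $x^0\in\mathcal C_2$, the alternating projections are
$$x^{k+1}=\mathcal P_{\mathcal C_1}(x^k)\quad(k\text{ even}),\qquad x^{k+1}=\mathcal P_{\mathcal C_2}(x^k)\quad(k\text{ odd}).\tag{1}$$
For $\varphi(s)=s\log s$ this is Sinkhorn scaling.

### 2.1 Algorithm Design

The *shifted entropy* is $\varphi(s)=(1+s)\log(1+s)$. We write $D$, without a subscript, for its divergence:
$$D(z,x)=\sum_{ij}\operatorname{kl}(z_{ij}+\omega_{ij},\,x_{ij}+\omega_{ij}),\qquad \operatorname{kl}(a,b)=a\log\frac ab-a+b .$$
A BAPG half-step from $x$ minimizes $-\alpha_t\langle G(x),\cdot\rangle+D(\cdot,x)$ over one marginal set. The KKT conditions give the following updates.

> **Algorithm 1 (Shifted BAPG).** Choose any $w^0\in\mathcal C_2$. For $t=0,1,\dots$, set
> $$\pi^{t+1}_{ij}=\big[u_i\,(w^t_{ij}+\omega_{ij})\,e^{\alpha_tG(w^t)_{ij}}-\omega_{ij}\big]_+,$$
> $$w^{t+1}_{ij}=\big[v_j\,(\pi^{t+1}_{ij}+\omega_{ij})\,e^{\alpha_tG(\pi^{t+1})_{ij}}-\omega_{ij}\big]_+,$$
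> where $u_i,v_j>0$ are determined by $\pi^{t+1}\in\mathcal C_1$ and $w^{t+1}\in\mathcal C_2$.

Each multiplier solves a monotone piecewise linear equation in one variable and is found exactly by sorting. Apart from evaluating $G$, an iteration costs $O(nm\log(nm))$.

To report a feasible matrix, we round $x\in\mathcal C_2$ as follows. With $r=x\mathbf 1$, let
$$\tau_i=1-\frac{\mu_i}{\max\{r_i,\mu_i\}},\qquad e_i=(\mu_i-r_i)_+,\qquad b_j=\sum_i\tau_ix_{ij},\qquad E=\sum_ie_i=\sum_jb_j,$$
and define
$$\widehat x_{ij}=\frac{(1-\tau_i)x_{ij}+e_i\nu_j+\mu_ib_j}{1+E}.\tag{2}$$
The removal of excess mass follows Altschuler et al. (2017). They refill with $eb^\top/E$, which can be very concentrated. Formula (2) spreads the correction over whole rows and columns and then renormalizes.

### 2.2 Main Results

Define
$$\theta_k(\varphi)=\sup\frac{D_h(\mathcal C,x^k)}{D_h(\mathcal C,x^0)},\qquad \chi(\varphi)=\frac{\sup_{s>0}\,(1+s)\varphi''(s)}{\inf_{s>0}\,(1+s)\varphi''(s)}\in[1,\infty].$$
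The supremum in $\theta_k$ is over all $n,m,\mu,\nu$ and all orbits of (1) with admissible $x^0\in\mathcal C_2\setminus\mathcal C$.

**Theorem 1 (Uniformly contracting geometries).** *Let $\varphi$ be a kernel.*

1. *If $\chi(\varphi)<\infty$, then $\theta_k(\varphi)\le\big(1-\frac1{16\chi(\varphi)}\big)^k$ for every $k$.*
2. *If $\chi(\varphi)=\infty$, then $\theta_k(\varphi)=1$ for every $k$. This remains true if only square problems with uniform marginals are allowed.*

The shifted entropy has $\chi=1$. The quadratic kernel $s^2/2$ has $\chi=\infty$, and the next theorem shows how fast it degrades. For this kernel $D_h(z,x)=\frac12\|z-x\|_\omega^2$, where $\|x\|_\omega^2=\sum x_{ij}^2/\omega_{ij}$. With uniform marginals, $\|\cdot\|_\omega$ is a multiple of the Frobenius norm.

**Theorem 2 (Sharp Euclidean regularity).** *Let $\varphi(s)=s^2/2$, and measure distances in $\|\cdot\|_\omega$.*

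1. *For all marginals and all $X\in\mathbb R^{n\times m}$,*
$$\operatorname{dist}(X,\mathcal C)\le\big(\tfrac12d^{1/4}+3\big)\big(\operatorname{dist}(X,\mathcal C_1)+\operatorname{dist}(X,\mathcal C_2)\big).$$
*Every orbit of (1) satisfies $D_h(\mathcal C,x^k)\le\big(1-4(d^{1/4}+6)^{-2}\big)^kD_h(\mathcal C,x^0)$.*
2. *Let $n=m\ge5$ with uniform marginals. Some orbit satisfies $D_h(\mathcal C,x^k)\ge(1-2/\sqrt n)^{2k}D_h(\mathcal C,x^0)>0$ for all $k$. Moreover, the least $\kappa_n$ such that $\operatorname{dist}(X,\mathcal C)\le\kappa_n\max_r\operatorname{dist}(X,\mathcal C_r)$ for all $X$ satisfies*
$$n^{1/4}\le\kappa_n\le n^{1/4}+6 .$$

The worst-case Euclidean factor on the Birkhoff polytope is therefore $1-(4+o(1))/\sqrt n$ per projection. We now return to GW.

**Theorem 3 (Feasibility and stationarity without a guard).** *Run Algorithm 1 from any $w^0\in\mathcal C_2$.*

1. *For arbitrary steps $\alpha_t\ge0$, and with $\vartheta=(31/32)^2$,*
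$$\|w^t\mathbf 1-\mu\|_1^2\le32\,\vartheta^t+400M_G^2\sum_{s<t}\vartheta^{t-1-s}\alpha_s^2 .$$
2. *Let $\alpha_t=(t+1)^{-\beta}/M_G$ with $\beta\in[1/3,1)$. There is an absolute constant $C$ such that, for all $N\ge1$ and with $T=N^{1-\beta}$,*
$$\frac1N\sum_{t=N}^{2N-1}\operatorname{gap}(\widehat w^t)\le CM_G\min\Big\{\sqrt d\;T^{-1/2},\ \sqrt{\log(d+1)}\;T^{-1/4}\Big\}.$$
3. *If in addition $\beta>1/3$, then $\operatorname{gap}(\widehat w^t)\to0$. Every accumulation point of $(w^t)$ or $(\pi^t)$ is then feasible and stationary.*

Taking $\beta=1/3$ gives the rate stated in the abstract.

## 3 Convergence Analysis

The theorems rest on four propositions. The first says that, in the shifted geometry, restoring both marginals costs at most a constant times as much as restoring one.

**Proposition 1.** *For $x\in\mathcal C_2$, the matrix $\widehat x$ lies in $\mathcal C$ and*
$$D(\widehat x,x)\le\min\{8,\ 16D(\mathcal C_1,x)\}.$$
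*The transposed statement holds for $x\in\mathcal C_1$.*

The second produces slow orbits. At interior points it is the familiar linearization of alternating projections (Knight, 2008; Kostic and Salzo, 2021). A sign condition extends it to faces of the polytope.

**Proposition 2.** *Let $n=m$ with uniform marginals, and let $\bar x\in\mathcal C$ be symmetric and admissible. Put $c_{ij}=1/\varphi''(n^2\bar x_{ij})$ on the support of $\bar x$ and $c_{ij}=0$ elsewhere. Let $K_{ij}=c_{ij}/\sum_lc_{il}$, and suppose $Kf=\sigma f$ with $f\neq0$ and $0<|\sigma|<1$. If $\bar x$ has zero entries, suppose also that $\sigma<0$ and that $f_i>0$ for every row $i$ containing a zero.*

*Then there are admissible starting points $x^0(\varepsilon)\in\mathcal C_2\setminus\mathcal C$ such that, for each fixed $k$,*
$$\frac{D_h(\mathcal C,x^k)}{D_h(\mathcal C,x^0)}\longrightarrow\sigma^{2k}\qquad(\varepsilon\downarrow0).$$
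*For the quadratic kernel and small $\varepsilon$, the ratio equals $\sigma^{2k}$ for all $k$.*

The last two propositions concern Algorithm 1 with $M_G=1$ and $\alpha_t=1/\rho_t=(t+1)^{-\beta}$, where $\beta\in[1/3,1)$. We index half-steps by $x^{2t}=w^t$, $x^{2t+1}=\pi^{t+1}$ and $a_k=\alpha_{\lfloor k/2\rfloor}$. All constants in $O(\cdot)$ are absolute.

**Proposition 3.** *For $k\ge1$, $\ \|\log(x^{k+1}+\omega)-\log(x^k+\omega)\|_\infty=O(a_k)$.*

**Proposition 4.** *Let $\delta_t=D(w^t,w^{t+1})$. Then $\sum_{t=N}^{3N-1}\rho_t\delta_t=O(1)$ for all $N\ge1$. If $\beta>1/3$, then $\sum_t\rho_t\delta_t<\infty$.*

**Proof Sketch for Theorems 1–3.** Proposition 1 and the Bregman Pythagorean inequality give the uniform contraction. There are three ways to have $\chi=\infty$, and each yields examples with $|\sigma|\to1$ in Proposition 2. One of these families is asymptotically extremal for the Euclidean kernel, as a splitting of normal vectors shows. For GW, the contraction absorbs the gradient perturbations, and Proposition 3 upgrades this control to every entry. The Bregman asymmetry is then small enough to give Proposition 4, and slow movement forces a small gap. Appendix A contains the full proofs.

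### 3.1 Discussion on Kernels

**KL and other steep kernels:** A finite $\chi$ forces $\varphi''$ to be bounded near zero. Hence no kernel with $\varphi'(0+)=-\infty$ contracts uniformly. For KL, Theorem 3(2) has no analogue either. With uniform square marginals, the KL update fixes every permutation coupling and is continuous there. An orbit started close enough to a nonstationary permutation therefore stays near it for any prescribed time, as in Chen et al. (2024).

**Power kernels:** For $\varphi''(s)=s^{p-2}$, Theorem 1 requires $p=2$ near zero and $p=1$ near infinity, so no power works. The hyperbolic entropy of Ghai et al. (2020), with $\varphi''(s)=(1+s^2)^{-1/2}$, has both behaviors. It satisfies $\chi=\sqrt2$.

**Shifted entropy:** For uniform square marginals, $x+\omega$ has projective diameter at most $2\log(n+1)$, with equality at permutations. The shift thus bounds the diameter without backtracking. However, the corresponding Birkhoff coefficient is $n/(n+2)$, so the dimension-free rate does not follow from the diameter.

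## 4 Conclusion

Within the Csiszár family, the row and column projections contract uniformly exactly when the kernel is comparable to the shifted entropy. Using this kernel in BAPG removes the guard and the support assumption, and gives polynomial stationarity rates from every start.

The results have some limits. When the nonnegativity constraints become active, the limit of (1) need not be $\mathcal P_{\mathcal C}(x^0)$, so Theorem 1 is not a rate for solving regularized transport. We do not claim that the constant $15/16$ or the exponents in Theorem 3 are optimal, and we report no experiments.

## Appendix A. Proofs

We first collect some standard facts. If $x^+$ minimizes $-\langle g,\cdot\rangle+D_h(\cdot,x)$ over $\mathcal K$, then
$$D_h(z,x^+)+D_h(x^+,x)\le D_h(z,x)+\langle g,x^+-z\rangle\qquad(z\in\mathcal K).\tag{3}$$
In particular, along (1),
$$D_h(\mathcal C,x^{k+1})\le D_h(\mathcal C,x^k)-D_h(x^{k+1},x^k).\tag{4}$$

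An admissible $y\in\mathcal K$ equals $\mathcal P_{\mathcal K}(x)$ exactly when $\nabla h(x)-\nabla h(y)$ lies in the normal cone $\mathcal N_{\mathcal K}(y)$. The cone $\mathcal N_{\mathcal C}(y)$ consists of the matrices $U$ with $U_{ij}\le p_i+q_j$ for some vectors $p,q$, with equality on the support of $y$. For $\mathcal C_1$ one takes $q=0$, and for $\mathcal C_2$ one takes $p=0$.

For $a,b>0$,
$$\frac{(a-b)^2}{2\max\{a,b\}}\le\operatorname{kl}(a,b)\le\frac{(a-b)^2}b,\qquad \min\{a,b\}\log^2\frac ab\le2\operatorname{kl}(a,b).\tag{5}$$
For nonnegative $z,x$ of mass one, Pinsker's inequality at total mass two gives
$$\|z-x\|_1\le2\sqrt{D(z,x)}.\tag{6}$$
Finally, every $z\in\mathcal C$ has $z_{ij}\le\min\{\mu_i,\nu_j\}$, so
$$\|z\|_\omega^2\le d,\qquad\|z+\omega\|_\omega^2\le d+3.\tag{7}$$

### A.1 Rounding and Uniform Contraction

**Proof of Proposition 1.** The numerator of (2) is nonnegative. Its row sums are $\min\{r_i,\mu_i\}+e_i+E\mu_i=(1+E)\mu_i$. Its column sums are $\nu_j-b_j+E\nu_j+b_j=(1+E)\nu_j$. Hence $\widehat x\in\mathcal C$.

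Put $P=\sum_ir_i\tau_i^2$ and $Q=\sum_ie_i^2/\mu_i$. Both are at most one. Since $E=\sum_ir_i\tau_i=\sum_ie_i$, the Cauchy–Schwarz inequality gives
$$E^2\le\min\{P,Q\},\qquad\sum_j\frac{b_j^2}{\nu_j}\le\sum_{ij}\tau_i^2x_{ij}=P .$$
Now $(1+E)(\widehat x_{ij}-x_{ij})$ is the difference of the nonnegative numbers $e_i\nu_j+\mu_ib_j$ and $(\tau_i+E)x_{ij}$. By (5),
$$\begin{aligned}
D(\widehat x,x)&\le\sum_{ij}\frac{(\widehat x_{ij}-x_{ij})^2}{x_{ij}+\omega_{ij}}
\le\sum_{ij}\frac{(e_i\nu_j+\mu_ib_j)^2}{\mu_i\nu_j}+\sum_{ij}(\tau_i+E)^2x_{ij}\\
&\le(Q+2E^2+P)+(P+3E^2)\le4(P+Q)\le 8.
\end{aligned}$$
For any $\pi\in\mathcal C_1$, the log-sum inequality and (5) give
$$D(\pi,x)\ge\sum_i\operatorname{kl}(2\mu_i,\,r_i+\mu_i)\ge\sum_i\frac{(r_i-\mu_i)^2}{4\max\{r_i,\mu_i\}}=\frac{P+Q}4 .$$
The two estimates together prove the claim. ∎

**Proof of Theorem 1(1).** Let $c_-$ and $c_+$ be the infimum and supremum of $(1+s)\varphi''(s)$. Taylor's formula with integral remainder gives $c_-D\le D_h\le c_+D$. By Proposition 1,
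$$D_h(\mathcal C,x^k)\le c_+D(\mathcal C,x^k)\le16c_+D(x^{k+1},x^k)\le16\chi(\varphi)\,D_h(x^{k+1},x^k).$$
Substitute this into (4). ∎

### A.2 Slow Orbits and Necessity

**Proof of Proposition 2.** Let $S$ be the support of $\bar x$. For small $p,q\in\mathbb R^n$, define a matrix $X(p,q)$ with support $S$ by
$$\varphi'(n^2X_{ij})=\varphi'(n^2\bar x_{ij})+p_i+q_j\qquad((i,j)\in S).$$
This map is $C^1$, it satisfies $X(p,q)^\top=X(q,p)$, and
$$X_{ij}=\bar x_{ij}+n^{-2}c_{ij}(p_i+q_j)+o(|p|+|q|).$$
The implicit function theorem gives a $C^1$ map $\Phi$ near $0$ with $X(\Phi(q),q)\in\mathcal C_1$, $\Phi(0)=0$ and $\Phi'(0)=-K$. By symmetry, $X(p,\Phi(p))\in\mathcal C_2$.

Set $g^0=\varepsilon f$ and $g^{l+1}=\Phi(g^l)$. For fixed $l$ we have $g^l=\varepsilon(-\sigma)^lf+o(\varepsilon)$. Define
$$x^l=X(g^l,g^{l+1})\in\mathcal C_2\quad(l\text{ even}),\qquad x^l=X(g^{l+1},g^l)\in\mathcal C_1\quad(l\text{ odd}).$$

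We check that $x^0,\dots,x^k$ follow (1) when $\varepsilon$ is small. For even $l$, the matrix $\nabla h(x^l)-\nabla h(x^{l+1})$ equals $g^l_i-g^{l+2}_i$ on $S$ and vanishes off $S$. If row $i$ contains a zero, the sign condition gives
$$g_i^l-g_i^{l+2}=\varepsilon|\sigma|^l(1-\sigma^2)f_i+o(\varepsilon)>0 .$$
So this matrix lies in $\mathcal N_{\mathcal C_1}(x^{l+1})$, as required. The odd steps are the transposes.

In the same way, $\nabla h(x^l)-\nabla h(\bar x)$ equals $g^l_i+g^{l+1}_j$ on $S$, up to transposition, and vanishes off $S$. For $(i,j)\notin S$, both $g_i^l$ and $g_j^{l+1}$ are positive. Hence $\mathcal P_{\mathcal C}(x^l)=\bar x$, and
$$D_h(\mathcal C,x^l)=\frac{\varepsilon^2\sigma^{2l}}{2n^2}\sum_{ij}c_{ij}(f_i-\sigma f_j)^2+o(\varepsilon^2).$$
The sum equals $(1-\sigma^2)\sum_{ij}c_{ij}f_i^2>0$, which proves the limit.

For the quadratic kernel, $X$ is affine and $\Phi=-K$. The error terms vanish and $|g^l|\le|g^0|$, so one small $\varepsilon$ serves for all $l$. ∎

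**Proof of Theorem 1(2).** By (4), $\theta_k\le1$. It suffices to find instances of Proposition 2 with $|\sigma|\to1$.

Write $\gamma=1/\varphi''$. We specify the symmetric matrix $n^2\bar x$, whose rows must sum to $n$. In each example the indices form two classes, and from every index of class $a$ the chain $K$ stays in that class with the same probability $\lambda_a\in(0,1)$. The vector equal to $1-\lambda_1$ on the first class and to $-(1-\lambda_2)$ on the second is then an eigenvector, with
$$\sigma=\lambda_1+\lambda_2-1 .$$
Since $\gamma$ is positive and continuous, $\chi=\infty$ implies one of three cases. Limits are taken along the sequence named in each case.

*Case A: $\gamma(s)\to0$ or $\gamma(s)\to\infty$ along a sequence $s\to0$.* Take $n=2$, with diagonal entries $2-s$ and off-diagonal entries $s$. Then
$$\lambda_1=\lambda_2=\frac{\gamma(2-s)}{\gamma(2-s)+\gamma(s)}$$
tends to $1$ or to $0$. In both cases $|\sigma|\to1$.

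*Case B: $\gamma(s)/s\to\infty$ along a sequence $s\to\infty$.* Take $n=\lceil2s\rceil$, with first class $\{1\}$. Put $s$ in position $(1,1)$. Put $s'=(n-s)/(n-1)$ in the rest of the first row and column, and $s''=(n-s')/(n-1)$ elsewhere. Both $s'$ and $s''$ lie in $[1/2,2]$, where $\gamma$ is bounded above and away from zero. Therefore
$$\lambda_1=\frac{\gamma(s)}{\gamma(s)+(n-1)\gamma(s')}\to1,\qquad\lambda_2=\frac{(n-1)\gamma(s'')}{\gamma(s')+(n-1)\gamma(s'')}\to1,$$
and $\sigma\to1$.

*Case C: Case A fails, and $\gamma(s)/s\to0$ along a sequence $s\to\infty$.* Now $\varphi''$ is bounded near zero, so matrices with zero entries are admissible. Let the first class consist of $L=\lfloor s\rfloor$ *leaves* and the second of $H=\lceil\sqrt{s(1+\gamma(s))}\,\rceil$ *hubs*. With $n=L+H$, take
$$n^2\bar x=\begin{pmatrix}sI_L&s'\mathbf 1\mathbf 1^\top\\ s'\mathbf 1\mathbf 1^\top&s''\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad s'=1-\frac{s-L}H,\qquad s''=1+\frac{L(s-L)}{H^2}.\tag{8}$$
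Every row sums to $n$, and $s',s''\in[1/2,2]$ for large $s$. We have $\gamma(s)/H\le\sqrt{\gamma(s)/s}\to0$ and $H/L\to0$. Hence
$$\lambda_1=\frac{\gamma(s)}{\gamma(s)+H\gamma(s')}\to0,\qquad\lambda_2=\frac{H\gamma(s'')}{H\gamma(s'')+L\gamma(s')}\to0,$$
and $\sigma\to-1$. Only leaf rows contain zeros, and the eigenvector is positive on the leaves. So the sign condition holds. ∎

### A.3 The Euclidean Constant

**Proof of Theorem 2(1).** Let $\bar x$ be the projection of $X$ onto $\mathcal C$, and put $U_{ij}=(X_{ij}-\bar x_{ij})/\omega_{ij}$. Then $U_{ij}\le p_i+q_j$ for some $p,q$, with equality on the support of $\bar x$. We will split $U$ into two short normal vectors, one for each marginal set.

Regard $U,p,q$ as random variables under the product law $\omega$, with expectation $\mathbb E$ and $L^2$ norm $\|\cdot\|$. Then $\|U\|=\operatorname{dist}(X,\mathcal C)$. Set $A=\|U_-\|$ and $B=\|U_+\|$, so that
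$$A^2+B^2=\|U\|^2,\qquad\|(p+q)_-\|\le A .$$
By the intermediate value theorem, we can replace $(p,q)$ by $(p+c,q-c)$ so that $\mathbb Ep_-=\mathbb Eq_-=:\eta$.

*Step 1: $2\eta\le A$.* Suppose $\eta>0$, and let $a,b$ be the probabilities of the independent events $\{p<0\}$ and $\{q<0\}$. On their intersection, $(p+q)_-=p_-+q_-$. Integrating over it and using Cauchy–Schwarz gives $(a+b)\eta\le A\sqrt{ab}$. The claim follows from $a+b\ge2\sqrt{ab}$.

*Step 2: the positive parts.* By (7), $\mathbb Ep+\mathbb Eq=\langle\bar x,U\rangle\le\sqrt d\,B$. With Step 1 this gives
$$\mathbb Ep_++\mathbb Eq_+\le\sqrt d\,B+A .$$

*Step 3: the negative parts.* Write $p_-=\min\{p_-,\mathbb Eq_+\}+(p_--\mathbb Eq_+)_+$. The first term has squared norm at most $\eta\,\mathbb Eq_+$. The second is at most $(p+\mathbb Eq)_-$, whose norm is at most $A$ by Jensen's inequality. Split $q_-$ in the same way. Minkowski's inequality and $AB\le\|U\|^2/2$ give
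$$\big(\|p_-\|^2+\|q_-\|^2\big)^{1/2}\le\sqrt{\tfrac12A(\sqrt d\,B+A)}+\sqrt2A\le\tfrac12d^{1/4}\|U\|+\tfrac3{\sqrt2}A .$$

*Step 4: the splitting.* Let $Z_{ij}$ be the point closest to zero in the nonempty interval $[U_{ij}/2-q_j,\ p_i-U_{ij}/2]$. Put $U^1=U/2+Z$ and $U^2=U/2-Z$. Then $U^1_{ij}\le p_i$ and $U^2_{ij}\le q_j$, with equality on the support of $\bar x$. Thus $U^r\in\mathcal N_{\mathcal C_r}(\bar x)$. Since $|Z|\le U_+/2+\max\{p_-,q_-\}$, Step 3 yields
$$\|U^r\|\le\tfrac12\|U\|+\tfrac12d^{1/4}\|U\|+\tfrac12B+\tfrac3{\sqrt2}A\le\big(\tfrac12d^{1/4}+3\big)\|U\|,$$
where we used $\frac12B+\frac3{\sqrt2}A\le\frac{\sqrt{19}}2\|U\|$.

Let $X^r$ be the projection of $X$ onto $\mathcal C_r$. Normality gives $\langle U^r,X^r-\bar x\rangle\le0$, so
$$\|U\|^2=\langle U,X-\bar x\rangle\le\sum_r\langle U^r,X-X^r\rangle\le\sum_r\|U^r\|\operatorname{dist}(X,\mathcal C_r).$$
This proves the regularity bound. For $X=x^k$ one of the two distances is zero, and (4) gives the rate. ∎

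**Proof of Theorem 2(2).** Use (8) with $H=\lfloor\sqrt n\rfloor$ and $s=L=n-H$. Since $\gamma\equiv1$,
$$0<1+\sigma=\frac1{H+1}+\frac Hn\le\frac2{\sqrt n}<1 .$$
Proposition 2 gives the slow orbit.

In the notation of its proof, let $Y=X(\varepsilon f,\varepsilon f)$ with $\varepsilon>0$ small. Both $f$ and $(1+\sigma)f$ are positive on the leaves. The normal cone test therefore shows that the projections of $Y$ onto $\mathcal C$ and $\mathcal C_1$ are $\bar x$ and $X(-\sigma\varepsilon f,\varepsilon f)$. Also $\operatorname{dist}(Y,\mathcal C_1)=\operatorname{dist}(Y,\mathcal C_2)$, because $Y$ is symmetric. Hence
$$\kappa_n^2\ge\frac{\sum_{ij}c_{ij}(f_i+f_j)^2}{(1+\sigma)^2\sum_{ij}c_{ij}f_i^2}=\frac2{1+\sigma}\ge\sqrt n .$$
The upper bound on $\kappa_n$ follows from part 1. ∎

### A.4 Marginal Feasibility and Entrywise Stability

From now on we rescale so that $M_G=1$. Then $G$ is self-adjoint and $\|G(x)\|_\infty\le\|x\|_1$. We use the half-step notation of Section 3.

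**Proof of Theorem 3(1).** Put $V_k=D(\mathcal C,x^k)$ and $W_k=D(x^{k+1},x^k)$. Proposition 1 gives $V_0\le8$ and $V_k\le16W_k$. Let $z=\mathcal P_{\mathcal C}(x^k)$. By (6),
$$\|x^{k+1}-z\|_1\le2\sqrt{W_k}+2\sqrt{V_k}\le10\sqrt{W_k}.$$
So (3) gives
$$V_{k+1}\le V_k-W_k+10a_k\sqrt{W_k}\le V_k-\tfrac12W_k+50a_k^2\le\tfrac{31}{32}V_k+50a_k^2 .\tag{9}$$
Hence $V_{2t+2}\le\vartheta V_{2t}+100\alpha_t^2$. Iterate this and use $\|w^t\mathbf 1-\mu\|_1^2\le4V_{2t}$, which follows from (6). ∎

For the power schedule, $a_0=1$ and $a_l\le(1+k-l)a_k$ whenever $l\le k$. A geometrically weighted sum of past steps, or of their squares, is therefore bounded by an absolute multiple of the current one. In particular, (9) gives $V_k=O(a_k^2)$. By (6) and Proposition 1, the marginal error of $x^k$ is $O(a_k)$ and
$$\|\widehat w^t-w^t\|_1\le8\sqrt{V_{2t}}=O(\alpha_t).\tag{10}$$

**Proof of Proposition 3.** Consider a row step from $x=x^k$, with $a=a_k\le1$. Column steps are the transposes. Let $\varrho_i=(x\mathbf 1)_i/\mu_i$, and define the largest relative excess and deficit by
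$$\zeta^+_k=\max_i\varrho_i-1\ge0,\qquad\zeta^-_k=1-\min_i\varrho_i\in[0,1].$$
Let $\tau_i$ be as in (2), and put $\tau_i'=(1-\varrho_i)_+/(1+\varrho_i)\in[0,1]$. We claim that the ratios
$$\lambda_{ij}=\frac{x^{k+1}_{ij}+\omega_{ij}}{x_{ij}+\omega_{ij}}=\max\Big\{\frac{\omega_{ij}}{x_{ij}+\omega_{ij}},\ u_ie^{aG(x)_{ij}}\Big\}$$
satisfy
$$e^{-2a}(1-\tau_i)\le\lambda_{ij}\le e^{2a}(1+\tau_i').\tag{11}$$

For the upper bound, row $i$ of $x^{k+1}+\omega$ sums to $2\mu_i$. Hence $u_ie^{-a}\le2/(1+\varrho_i)\le1+\tau_i'$.

For the lower bound, it suffices to show $u_ie^a\ge1-\tau_i$. This is clear if $u_ie^a>1$. Otherwise $x^{k+1}_{ij}\le u_ie^ax_{ij}$ for all $j$, and summing over $j$ gives $u_ie^a\varrho_i\ge1$. Then $\varrho_i\ge1$ and $u_ie^a\ge1/\varrho_i=1-\tau_i$. This proves (11).

After the step, the relative error in column $j$ is
$$\sum_i(\lambda_{ij}-1)\frac{x_{ij}}{\nu_j}+\sum_i(\lambda_{ij}-1)\mu_i .$$
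By (11), $-\tau_i-O(a)\le\lambda_{ij}-1\le\tau_i'+O(a)$. The second sum is $O(a)$, because $\sum_i\mu_i(\tau_i+\tau_i')\le\|x\mathbf 1-\mu\|_1=O(a)$. The first sum is a weighted average, since $x\in\mathcal C_2$. Taking the largest values of $\tau'_i$ and $\tau_i$, we obtain
$$\zeta^+_{k+1}\le\frac{\zeta_k^-}{2-\zeta_k^-}+O(a_k),\qquad\zeta^-_{k+1}\le\frac{\zeta_k^+}{1+\zeta_k^+}+O(a_k).$$

On $[0,\infty)$, the map $\zeta\mapsto\zeta/(1+\zeta)$ is increasing and 1-Lipschitz, and it sends $\zeta/(2-\zeta)$ to $\zeta/2$. Therefore
$$\zeta^-_{k+2}\le\tfrac12\zeta_k^-+O(a_k).$$
Since $\zeta_0^-,\zeta_1^-\le1$, we get $\zeta_k^-=O(a_k)$ for all $k$, and then $\zeta_k^+=O(a_k)$ for $k\ge1$. Finally, (11) gives $|\log\lambda_{ij}|\le2a_k+\max\{\zeta_k^+,\zeta_k^-\}$. ∎

As a consequence, for $k\ge1$,
$$\|x^{k+1}-x^k\|_1=O(a_k),\qquad D(x^k,x^{k+1})=O(a_k^2).\tag{12}$$

### A.5 Lyapunov Estimate and Stationarity

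**Proof of Proposition 4.** For $t\ge1$ we use the potential of Li et al. (2023) and Zhang and Uribe (2026), written with the shifted divergence:
$$\Lambda_t=-\langle\pi^t,G(w^t)\rangle+\rho_tD(\pi^t,w^t).$$
By (12), $|\Lambda_t|=O(1)$. Let $\psi(w)=D(\pi^{t+1},w)-D(w,\pi^{t+1})$.

Apply (3) to the row step with $z=\pi^t$ and to the column step with $z=w^t$. Add the two inequalities, use the self-adjointness of $G$, and drop the term $D(\pi^t,\pi^{t+1})\ge0$. This gives
$$\rho_t\big[\delta_t+\psi(w^t)-\psi(w^{t+1})\big]\le\Lambda_t-\Lambda_{t+1}+(\rho_{t+1}-\rho_t)D(\pi^{t+1},w^{t+1}).$$
The last term is $O(\alpha_t-\alpha_{t+1})$, by (12) and $\alpha_t\le2\alpha_{t+1}$.

The entries of $\nabla\psi(w)$ are $1-\lambda+\log\lambda$, where $\lambda=(\pi^{t+1}_{ij}+\omega_{ij})/(w_{ij}+\omega_{ij})$. By Proposition 3, $|\log\lambda|=O(\alpha_t)$ on the whole segment from $w^t$ to $w^{t+1}$. Hence $\|\nabla\psi\|_\infty=O(\alpha_t^2)$ on that segment, and (6) gives
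$$|\psi(w^t)-\psi(w^{t+1})|\le O(\alpha_t^2)\sqrt{\delta_t}\le\tfrac12\delta_t+O(\alpha_t^4).$$
It follows that
$$\tfrac12\rho_t\delta_t\le\Lambda_t-\Lambda_{t+1}+O(\alpha_t-\alpha_{t+1}+\alpha_t^3).$$
Now sum over $t$. We have $N\alpha_N^3\le1$ for $\beta\ge1/3$, and $\sum_t\alpha_t^3<\infty$ for $\beta>1/3$. ∎

**Proof of Theorem 3(2).** For $z\in\mathcal C$, let $\ell_z(x)=2\langle G(x),z-x\rangle$. On nonnegative matrices of mass one, $\ell_z$ is bounded by $4$ and is $6$-Lipschitz in $\|\cdot\|_1$. The same holds for $\operatorname{gap}=\max_z\ell_z$.

For $N\le t<3N$ we have $\alpha_t\le T/N\le T^{-1/2}$ and $\rho_t\le3N/T$. In view of (10), it suffices to bound the average of $\operatorname{gap}(w^t)$ from above. Proposition 4 and Cauchy–Schwarz give
$$\sum_{t=N}^{3N-1}\sqrt{\delta_t}=O(\sqrt T).\tag{13}$$
Adding (3) over the two half-steps and using (12), we get, for $t\ge1$ and $z\in\mathcal C$,
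$$\ell_z(w^t)\le\rho_t\big[D(z,w^t)-D(z,w^{t+1})\big]+O(\alpha_t).\tag{14}$$

*First bound.* The bracket in (14) equals $\langle z+\omega,\xi\rangle$, where $\xi=\log(w^{t+1}+\omega)-\log(w^t+\omega)$. By (5), $\sum_{ij}\omega_{ij}\xi_{ij}^2\le2\delta_t$. Cauchy–Schwarz and (7) then give
$$\operatorname{gap}(w^t)\le\rho_t\sqrt{2(d+3)\delta_t}+O(\alpha_t).$$
By (13), the average of the right side over $N\le t<2N$ is $O(\sqrt d\,T^{-1/2})$.

*Second bound.* For $z\in\mathcal C$ and $w\in\mathcal C_2$, Jensen's inequality and (7) give
$$0\le D(z,w)\le\sum_{ij}(z_{ij}+\omega_{ij})\log\frac{z_{ij}+\omega_{ij}}{\omega_{ij}}\le R:=2\log(d+3).$$
As in the tracking bounds of Herbster and Warmuth (2001), this lets us telescope over any window. Since $\rho_s$ is nondecreasing, summation by parts gives
$$\sum_{s=t}^{t+J-1}\rho_s\big[D(z,w^s)-D(z,w^{s+1})\big]\le\rho_{t+J-1}R .$$
Choose $z$ attaining $\operatorname{gap}(w^t)$ and average (14) over this window. The Lipschitz bound and (6) yield
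$$\operatorname{gap}(w^t)\le\frac{\rho_{t+J-1}R}J+12\sum_{s=t}^{t+J-1}\sqrt{\delta_s}+O(\alpha_t).\tag{15}$$
For $1\le J\le N$, by (13), the average of the right side over $N\le t<2N$ is
$$O\Big(\frac{RN}{TJ}+\frac{J\sqrt T}N+T^{-1/2}\Big).$$
If $R\le T^{3/2}$, take $J=\lceil N\sqrt R\,T^{-3/4}\rceil\le N$. The number inside the ceiling is at least one, so the average is $O(\sqrt R\,T^{-1/4})$. If $R>T^{3/2}$, then $\sqrt R\,T^{-1/4}\ge1$, and the same bound follows from $\operatorname{gap}\le4$. ∎

**Proof of Theorem 3(3).** Fix $b>0$ and use (15) with $J=\lceil b\rho_t\rceil$. Since $J=o(t)$, the first term tends to $R/b$ as $t\to\infty$. By Cauchy–Schwarz and Proposition 4,
$$\sum_{s=t}^{t+J-1}\sqrt{\delta_s}\le\Big(J\alpha_t\sum_{s\ge t}\rho_s\delta_s\Big)^{1/2}\longrightarrow0 .$$
Letting $b\to\infty$ gives $\limsup_t\operatorname{gap}(w^t)\le0$. The gap is nonnegative on $\mathcal C$, so (10) gives $\operatorname{gap}(\widehat w^t)\to0$.

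By (10) and (12), the sequences $(w^t)$, $(\pi^t)$ and $(\widehat w^t)$ share their accumulation points. Each such point lies in $\mathcal C$ and has zero gap, so it is stationary. ∎
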